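# The rank needed in circulant preconditioning of functions of Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n[f]$ be the Toeplitz matrix generated by $f$ and $c_n[f]$ its optimal circulant preconditioner. Hon proved that, for continuous $f$, the matrix $e^{c_n[f]}-e^{A_n[f]}$ is a matrix of bounded rank plus one of small norm. We determine how large this rank has to be for every bounded complex-valued $f$, with the exponential replaced by any nonconstant function analytic near the convex hull of the range of $f$. The largest rank needed for the orders up to $n$ is bounded above and below by the number of dyadic arcs on which $f$ oscillates at resolution $1/n$, up to constant factors in the rank and in $n$ and a change of tolerance. The lower bound holds for every choice of circulants. If $f$ is continuous apart from finitely many jumps, the rank needed by the optimal circulant, divided by $\log n$, converges to an explicit limit.

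*Keywords:* Toeplitz matrices, functions of matrices, circulant preconditioners, outliers, mean oscillation

*MSC:* 65F08, 15A16, 15B05, 47B35

## 1. Introduction

Our starting point is the paper [9] of Hon, in which $g(c_n[f])$ is analysed as a preconditioner for $g(A_n[f])$. Here $A_n[f]$ is the Toeplitz matrix generated by $f$, and $c_n[f]$ is the optimal circulant of T. Chan [6]. The main result there, Theorem 4.2, says that for continuous $2\pi$-periodic $f$, for $\epsilon>0$ and for large $n$,
$$e^{c_n[f]}-e^{A_n[f]}=R_n+E_n,\qquad \|E_n\|\le\epsilon, \tag{1}$$
with the rank of $R_n$ bounded independently of $n$. We ask what rank is needed when $f$ is an arbitrary bounded function.

Exponentials of Toeplitz matrices occur when integro-differential equations are discretised [13]. The rank in (1) bounds the number of outliers that a preconditioned Krylov method has to deal with. Discontinuous generating functions are of interest here, and several of the test functions in [9] have a jump.

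Circulant preconditioning goes back to [18, 4]. For $g(z)=z$, bounded rank for continuous complex $f$ is due to R. Chan and Yeung [5]. For real piecewise continuous $f$, Yeung and Chan [20] found that the number of outliers has order $\log n$; see also [3]. The decomposition (1) was extended to power series $g$ and continuous $f$ in [11], and to other circulants for positive $f$ in the Wiener class in [10]. For general bounded $f$, the results known to us are distribution theorems [19, 7], which allow $o(n)$ outliers.

In this paper $f$ is any measurable function with values in a compact convex set $K\subset\mathbb C$, and $g$ is analytic near $K$. The matrices are in general not normal. We introduce a count $B_n(f,\delta)$ of the dyadic arcs on which $f$, seen at resolution $1/n$, oscillates by more than $\delta$. Theorem 4.1 gives two bounds.

- The rank needed by $g(c_n[f])$ is at most a constant times $B_{Cn}(f,\delta)$, for suitable $C$ and $\delta$.
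- If $g$ is nonconstant, any sequence of circulants needs rank at least a constant times $B_n(f,\delta)$ at some order $m\le Cn$, for a suitable tolerance.

In this sense the growth of the rank does not depend on the nonconstant function $g$, and no circulant improves on T. Chan's. The rank is bounded for all tolerances exactly when $f$ has vanishing mean oscillation, and every growth rate $n^d$ with $0<d<1$ occurs. For finitely many jumps, Theorem 5.1 gives the exact coefficient of $\log n$ for the optimal circulant.

Several tools are classical. The link between mean oscillation and singular values of Hankel operators is the subject of [15, 16]. Lemma 2.4 uses Blaschke products and Carleson measures in the spirit of [1]. Lemma 3.2 is a standard consequence of Wiener–Hopf factorisation (see [2], and [17] for real symbols), and its right-hand side is the Markov–Krein transform [12]. The $2\times2$ matrices in Section 5 come from the symbol calculus for piecewise continuous functions [2], and the logarithmic law is of the type found by Landau and Widom [14].

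Section 2 compares $c_n[f]$ with $A_n[f]$, and Section 3 collects lemmas on functions of matrices and operators. The main theorem is in Section 4. Section 5 treats jumps, and Section 6 gives examples.

## 2. Spectra of $c_n[f]$ and $A_n[f]$

We identify $2\pi$-periodic functions with functions on the unit circle $\mathbb T$, and write $\int_{\mathbb T}$ for the mean. The set $K\subset\mathbb C$ is compact and convex, and $L^\infty(K)$ denotes the measurable functions $\mathbb T\to K$. If $f$ has Fourier coefficients $a_k$, put
$$A_n[f]=(a_{j-k}),\qquad H_n[f]=(a_{j+k+1}),\qquad \widetilde H_n[f]=(a_{-j-k-1}),\qquad 0\le j,k<n.$$
These matrices have norm at most $\|f\|_\infty$. The circulant $c_n[f]$ has first column $((n-k)a_k+ka_{k-n})/n$, $0\le k<n$. Equivalently, if $Z$ is the cyclic shift $e_k\mapsto e_{k+1}$,
$$c_n[f]=\frac1n\sum_{l=0}^{n-1}Z^lA_n[f]Z^{-l}. \tag{2}$$

We use $\|\cdot\|$ for the operator norm and the $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $\|X\|_{(k)}=\sum_{j\le k}s_j(X)$ is the Ky Fan norm. Finally,
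$$\operatorname{rk}_\epsilon X=\#\{j:s_j(X)>\epsilon\}=\min\{\operatorname{rank}R:\|X-R\|\le\epsilon\}.$$

**Lemma 2.1.** *Let $f\in L^\infty(K)$. The numerical ranges of $A_n[f]$ and $c_n[f]$ lie in $K$, and for all $n,k\ge1$,*
$$\|c_n[f]-A_n[f]\|_{(k)}\le2\,\|H_n[f]\oplus\widetilde H_n[f]\|_{(k)}.$$

**Proof.** Identifying a vector $x$ with the polynomial $\sum x_jz^j$, we have $\langle A_n[f]x,x\rangle=\int_{\mathbb T}f|x|^2$. With (2), this gives the first claim.

Split the indices into those below $l$ and the others. The matrices $A_n[f]$ and $Z^lA_n[f]Z^{-l}$ then have the same diagonal blocks. In each of them, the two off-diagonal blocks are, up to the order of rows and columns, a submatrix of $H_n[f]$ and a submatrix of $\widetilde H_n[f]$. So their difference satisfies the stated bound. Now average over $l$. ∎

We extend $f$ harmonically to the unit disc $\mathbb D$, and write $|\nabla f|^2=|\partial f|^2+|\bar\partial f|^2$ and $f_\rho(z)=f(\rho z)$. A dyadic arc is an interval $I=2\pi2^{-j}[k,k+1)$ with $0\le k<2^j$, and we put $|I|=2^{-j}$. Its box and the top half of its box are
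$$S(I)=\{re^{i\theta}:\theta\in I,\ 1-|I|\le r<1\},\qquad S_0(I)=S(I)\cap\{r<1-|I|/2\}.$$
The sets $S_0(I)$ partition $\mathbb D$.

**Definition.** For $1\le n\le\infty$, the *oscillation of $f$ on $I$ at resolution $1/n$* is the number $\omega_n(f,I)\ge0$ given by
$$\omega_n(f,I)^2=\frac1{|I|}\iint_{S(I)\cap\{|z|\le1-1/n\}}|\nabla f|^2(1-|z|^2)\,dA .$$
We set $B_n(f,\delta)=\#\{I\text{ dyadic}:\omega_n(f,I)>\delta\}$.

The number $B_n(f,\delta)$ increases with $n$ and decreases with $\delta$. Only arcs with $|I|>1/n$ contribute to it.

Let $\varphi_a(z)=(a-z)/(1-\bar az)$ and $\operatorname{Var}\phi=\|\phi-\int_{\mathbb T}\phi\|^2$. Let $H^2$ be the Hardy space, and let VMO be the space of functions whose mean oscillation on an arc tends to zero uniformly with the length of the arc. The next lemma lists standard facts.

**Lemma 2.2** ([8, Chapters I, II and VI]). *There are absolute constants $C$ and $\rho_0<1$ such that the following hold for $f\in L^\infty$ and dyadic $I$.*

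(a) *$|\varphi_a(z)|\le\rho_0$ for $a,z\in S_0(I)$, and $\iint_{S_0(I)}(1-|z|^2)^{-2}dA\ge1/C$.*

(b) *$(1-|z|^2)|\nabla f(z)|\le C\|f\|_\infty$, and $\omega_\infty(f,I)^2\le C\operatorname{Var}(f\circ\varphi_a)\le C\|f\|_\infty^2$ for $a\in S_0(I)$.*

(c) *If a positive measure $\mu$ on $\mathbb D$ satisfies $\mu(S(I))\le\beta|I|$ for all dyadic $I$, then $\iint|x|^2d\mu\le C\beta\|x\|^2$ for $x\in H^2$.*

(d) *$f\in\mathrm{VMO}$ if and only if $\omega_\infty(f,I)\to0$ as $|I|\to0$.*

Part (c) is Carleson's embedding theorem. The bound on $\omega_\infty$ in (b) follows from the Littlewood–Paley identity $\operatorname{Var}(f\circ\varphi_a)=\frac2\pi\iint|\nabla f|^2\log|\varphi_a|^{-1}dA$.

**Lemma 2.3.** *If $1-1/(4n)\le\rho<1$, then $\omega_\infty(f_\rho,I)^2\ge\frac12\omega_n(f,I)^2$.*

**Proof.** Substituting $w=\rho z$ gives
$$|I|\,\omega_\infty(f_\rho,I)^2=\iint_{\rho S(I)}|\nabla f(w)|^2(1-|w|^2/\rho^2)\,dA.$$
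The set $\rho S(I)$ contains $S(I)\cap\{|w|\le1-1/n\}$. On that set, $1-|w|^2/\rho^2\ge\rho^2-|w|^2\ge\frac12(1-|w|^2)$. ∎

**Lemma 2.4.** *There is a constant $C_1=C_1(K)$ such that, for $f\in L^\infty(K)$, $0<\delta\le\frac12$ and $N\ge n/\delta$, each of $H_n[f]$ and $\widetilde H_n[f]$ has at most $C_1\log(1/\delta)B_N(f,\delta)$ singular values above $C_1\delta$.*

**Proof.** Since $H_n[f]$ is the entrywise conjugate of $\widetilde H_n[\bar f]$, it suffices to treat $\widetilde H_n[f]$. Constants in this proof depend only on $K$.

Call $I$ bad if $\omega_N(f,I)>\delta$, and good otherwise. Let $b$ be a Blaschke product with one zero of multiplicity $\lceil\log\delta/\log\rho_0\rceil$ in $S_0(I)$ for each bad $I$. Then $\deg b\le C\log(1/\delta)B_N(f,\delta)$, and $|b|\le\delta$ on $S_0(I)$ for every bad $I$.

Consider the measure
$$d\mu=|b|^2|\nabla f|^2(1-|z|^2)\mathbf 1_{\{|z|\le1-1/N\}}\,dA$$
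and a dyadic arc $I'$. The sets $S_0(I)$ with $I\subset I'$ bad have total measure at most $C\delta^2|I'|$, by Lemma 2.2(b). Those with $I\subset I'$ good are covered by the boxes of the maximal good subarcs of $I'$. These subarcs are disjoint, so their boxes have total measure at most $\delta^2|I'|$. Hence $\mu(S(I'))\le C\delta^2|I'|$.

For polynomials $x,y$ of degree less than $n$, a computation on monomials gives
$$\sum_{j,k}a_{-j-k-1}x_jy_k=\frac1\pi\iint_{\mathbb D}\bar\partial f\,\big[(zx)'y+x(zy)'\big](1-|z|^2)\,dA \tag{3}$$
and $\frac1\pi\iint|(zx)'|^2(1-|z|^2)\,dA\le\|x\|^2$.

Suppose that $x$ and $y$ belong to $bH^2$, so that $\|x/b\|=\|x\|$ and $\|y/b\|=\|y\|$. By the Cauchy–Schwarz inequality and Lemma 2.2(c), the region $|z|\le1-1/N$ contributes at most $C\delta\|x\|\|y\|$ to (3). In the remaining annulus we use $|\bar\partial f|(1-|z|^2)\le C$ and $\|(zx)'\|\le n\|x\|$. It contributes at most $C(n/N)\|x\|\|y\|\le C\delta\|x\|\|y\|$.

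Thus the bilinear form of $\widetilde H_n[f]$ is bounded by $C\delta$ on a subspace of codimension at most $\deg b$. It follows that $\operatorname{rk}_{C\delta}\widetilde H_n[f]\le2\deg b$. ∎

## 3. Preliminaries on matrix functions

From now on, "analytic near $K$" means analytic on a convex open neighbourhood of $K$.

**Lemma 3.1.** *Let $g$ be analytic near $K$, and let $X,Y$ range over the Hilbert space operators with numerical range in $K$.*

(a) *The norms $\|g(X)\|$ are uniformly bounded.*

(b) *There is a constant $C_g$, depending only on $g$ and $K$, such that $\|g(X)-g(Y)\|_{(k)}\le C_g\|X-Y\|_{(k)}$ for matrices $X,Y$. For $g(z)=e^z$ one can take $C_g=\max_K|e^z|$.*

(c) *For every $\eta>0$ there is a polynomial $p$ with $\|g(X)-p(X)\|\le\eta$ for all $X$.*

**Proof.** We have $\|(\lambda-X)^{-1}\|\le1/\operatorname{dist}(\lambda,K)$. Cauchy's formula on a fixed contour around $K$ gives (a). Together with the resolvent identity it gives (b), and together with Runge's theorem it gives (c). For the exponential use $e^X-e^Y=\int_0^1e^{tX}(X-Y)e^{(1-t)Y}dt$ and $\|e^{tX}\|\le\max_K|e^{tz}|$. ∎

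Let $P$ be the orthogonal projection of $L^2$ onto $H^2$. Let $L_\phi$ be multiplication by $\phi$ on $L^2$, and let $T_\phi=PL_\phi|_{H^2}$. For $\phi\in L^\infty(K)$, both operators have numerical range in $K$.

For $a\in\mathbb D$ put $k_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$ and $U_ax=k_a\cdot(x\circ\varphi_a)$. The operator $U_a$ is unitary on $L^2$ and commutes with $P$. It satisfies $U_a1=k_a$ and $L_\phi U_a=U_aL_{\phi\circ\varphi_a}$.

**Lemma 3.2.** *If $\|\phi\|_\infty<1$, then $\langle(I-T_\phi)^{-1}1,1\rangle=\exp\big(-\int_{\mathbb T}\log(1-\phi)\big)$.*

**Proof.** Let $\phi$ first be a trigonometric polynomial. Split $\log(1-\phi)=u_-+u_0+u_+$ into its negative, zero and positive frequencies. Then $(I-T_\phi)^{-1}=e^{-u_0}T_{e^{-u_+}}T_{e^{-u_-}}$, and $T_{e^{-u_-}}1=T_{e^{-u_+}}^*1=1$. This proves the identity. For general $\phi$, take Fejér means. They converge boundedly almost everywhere, so their Toeplitz operators converge strongly, and both sides pass to the limit. ∎

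The next lemma shows that a nonconstant analytic function cannot hide oscillation, even if it is not injective.

**Lemma 3.3.** *Let $g$ be nonconstant and analytic near $K$. For every $\beta>0$ there is $\gamma>0$ such that, if $\phi\in L^\infty(K)$, $a\in\mathbb D$ and $\operatorname{Var}(\phi\circ\varphi_a)\ge\beta$, then*
$$\|g(L_\phi)k_a-g(T_\phi)k_a\|+\|g(L_\phi)^*k_a-g(T_\phi)^*k_a\|\ge\gamma. \tag{4}$$

**Proof.** Suppose not, and conjugate by $U_a$. We obtain $\phi_j\in L^\infty(K)$ with $\operatorname{Var}\phi_j\ge\beta$ such that, with $T_j=T_{\phi_j}$,
$$\|g\circ\phi_j-g(T_j)1\|\to0,\qquad\|\overline{g\circ\phi_j}-g(T_j)^*1\|\to0 .$$
Both $g\circ\phi_j$ and its conjugate approach $H^2$. So, along a subsequence, $g\circ\phi_j$ converges in $L^2$ to a constant $w$, and $(g(T_j)-w)1\to0$.

Let $q$ be the monic polynomial whose zeros are those of $g-w$ in $K$, with multiplicities. The function $q/(g-w)$ is analytic near $K$. By Lemma 3.1(a), $q(T_j)1\to0$, and likewise $q\circ\phi_j\to0$ in $L^2$. Along a further subsequence, the distributions of the $\phi_j$ converge weakly to a probability measure $\sum_l\mu_l\delta_{z_l}$ carried by the distinct zeros $z_l$ of $q$. Its variance is at least $\beta$, so some $\mu_l$ lies in $(0,1)$.

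For $|\lambda|>\max_K|z|$, Lemma 3.2 gives
$$\langle(\lambda-T_j)^{-1}1,1\rangle\to G(\lambda):=\lambda^{-1}\prod_l(1-z_l/\lambda)^{-\mu_l}.$$
On the other hand,
$$q(\lambda)\langle(\lambda-T_j)^{-1}1,1\rangle=\langle(\lambda-T_j)^{-1}(q(\lambda)-q(T_j))1,1\rangle+\langle(\lambda-T_j)^{-1}q(T_j)1,1\rangle .$$
The first term on the right is a polynomial in $\lambda$ of degree less than $\deg q$, and the second tends to zero. So $qG$ is a polynomial, and $G$ is rational. But $G'/G=-\sum_l\mu_l/(\lambda-z_l)$, whereas the logarithmic derivative of a rational function has integer residues. This is a contradiction. ∎

**Lemma 3.4.** *Every finite rank operator $X$ on $H^2$ satisfies*
$$\iint_{\mathbb D}|\langle Xk_a,k_a\rangle|^2\frac{dA(a)}{(1-|a|^2)^2}\le\pi^2\|X\|_F^2 .$$

**Proof.** The left side equals $\iint|\sum X_{jk}a^j\bar a^k|^2dA$. Distinct diagonals $j-k=d$ give orthogonal terms. A diagonal with entries $x_0,x_1,\dots$ contributes $\pi\sum_{l,l'}x_l\bar x_{l'}/(l+l'+|d|+1)$. By Hilbert's inequality this is at most $\pi^2\sum|x_l|^2$. ∎

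## 4. Spectra of the preconditioned matrices

For $f\in L^\infty(K)$ and $g$ analytic near $K$, put
$$M_n(\epsilon)=\max_{m\le n}\operatorname{rk}_\epsilon\big(g(c_m[f])-g(A_m[f])\big),$$
$$M_n^{\min}(\epsilon)=\max_{m\le n}\ \min_{Q\text{ circulant}}\operatorname{rk}_\epsilon\big(Q-g(A_m[f])\big).$$
Since $g(c_m[f])$ is circulant, $M_n^{\min}(\epsilon)\le M_n(\epsilon)$. The theorem of [9] says that $\sup_nM_n(\epsilon)<\infty$ when $g(z)=e^z$ and $f$ is continuous.

### 4.1. The rank of $g(c_n[f])-g(A_n[f])$

**Theorem 4.1.** *Let $K\subset\mathbb C$ be compact and convex, and let $g$ be analytic near $K$.*

(a) *There is a constant $C=C(g,K)$ such that, for all $f\in L^\infty(K)$, $n\ge1$, $0<\epsilon\le\frac12$ and $N\ge Cn/\epsilon$,*
$$M_n(\epsilon)\le\frac C\epsilon\log\frac1\epsilon\cdot B_N(f,\epsilon/C).$$

(b) *Suppose that $g$ is nonconstant. For every $\delta>0$ there are $\epsilon>0$ and a positive integer $C$, depending only on $g$, $K$ and $\delta$, such that, for all $f\in L^\infty(K)$ and $n\ge1$,*
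$$B_n(f,\delta)\le C\,M^{\min}_{Cn}(\epsilon).$$

**Proof of (a).** By Lemmas 2.1 and 3.1(b),
$$s_k\big(g(c_m[f])-g(A_m[f])\big)\le\frac{2C_g}{k}\,\|H_m[f]\oplus\widetilde H_m[f]\|_{(k)} . \tag{5}$$
Put $\delta=\epsilon/(1+4C_1C_g)$, take $N\ge n/\delta$, and let $r=C_1\log(1/\delta)B_N(f,\delta)$. For $m\le n$, Lemma 2.4 bounds the right side of (5) by
$$\frac{2C_g}{k}\big(2r\|f\|_\infty+kC_1\delta\big)\le\frac{4C_gr\|f\|_\infty}{k}+\frac\epsilon2 .$$
This is at most $\epsilon$ once $k\ge8C_gr\|f\|_\infty/\epsilon$. Hence $M_n(\epsilon)\le8C_gr\|f\|_\infty/\epsilon$. ∎

**Proof of (b).** We compare $g(A_m[f])$ with a cyclic shift of itself, which eliminates the unknown circulant. The difference is then tested on the vectors $k_a$.

*Step 1: choice of parameters.* Let $\Omega$ be the union of the sets $S_0(I)$ with $\omega_n(f,I)>\delta$. Every $a\in\Omega$ has $1-|a|>1/(2n)$. By Lemmas 2.2(b), 2.3 and 3.3, there is $\gamma=\gamma(g,K,\delta)>0$ such that (4) holds for $\phi=f_\rho$ whenever $a\in\Omega$ and $1-1/(4n)\le\rho<1$.

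Choose a polynomial $p$ as in Lemma 3.1(c) with $\eta=\gamma/32$. Let $J$ be a large even integer, to be fixed in Step 4, and put
$$\rho_i=1-\frac1{J^{2i}n},\qquad m_i=J^{2i+1}n\qquad(i\ge1).$$
In Steps 2–4, the constants in $O(\cdot)$ depend only on $K$ and $p$. Primes denote derivatives in $\theta$. We shall use the following elementary bound for the Poisson kernel $\mathcal P_\rho$, with $|t|\le\pi$ and $s>0$:
$$\int_{\mathbb T}\mathcal P_\rho(t)\min(1,s|t|)\le s^{1/2}\int_{\mathbb T}\mathcal P_\rho(t)|t|^{1/2}\le C\big(s(1-\rho)\big)^{1/2}. \tag{6}$$

*Step 2: choice of a scale.* Fix $a\in\Omega$. Then $\|k_a'\|=O(n)$, so (6) gives
$$\|k_af_{\rho_i}-(k_af)_{\rho_i}\|\le\|f\|_\infty\int_{\mathbb T}\mathcal P_{\rho_i}(t)\,\|k_a-k_a(\cdot-t)\|=O(1/J).$$
The multipliers $\rho_i^{|l|}$ increase with $i$ and lie in $[0,1]$. By Parseval's identity,
$$\sum_{i=1}^J\|(k_af)_{\rho_{i+1}}-(k_af)_{\rho_i}\|^2\le\|f\|_\infty^2 .$$
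So there is an index $i\le J$, depending on $a$, for which $F=f_{\rho_i}$ and $F^+=f_{\rho_{i+1}}$ satisfy
$$\|(F^+-F)k_a\|=O(J^{-1/2}). \tag{7}$$

Put $m=m_i$. We have $A_m[f(\cdot-t)]=E_tA_m[f]E_t^*$, where $E_t=\operatorname{diag}(e^{-\mathrm ijt})$ and $\|E_t-I\|\le\min(2,m|t|)$. Averaging against $\mathcal P_{\rho_{i+1}}$ and using (6), we get
$$\|A_m[f]-A_m[F^+]\|=O(J^{-1/2}). \tag{8}$$

*Step 3: comparison with $T_F$ and $L_F$.* For $0\le j\le\deg p$ put $x_j=T_F^jk_a$ and $y_j=L_F^jk_a$. We need two estimates for these vectors.

First, $\|F'\|_\infty=O(m/J)$ by Lemma 2.2(b), and $P$ commutes with differentiation. So $\|x_j'\|$ and $\|y_j'\|$ are $O(m/J)$. Consequently
$$\text{the parts of $x_j$ and $y_j$ at frequencies $|l|\ge m/2$ have norm }O(1/J). \tag{9}$$

Second, $x_j=U_a\xi_j$ with $\xi_j=T_{F\circ\varphi_a}^j1$, and $\|\xi_j\|_{L^4}=O(1)$ because $P$ is bounded on $L^4$. The bounded function $\psi=(F^+-F)\circ\varphi_a$ has $\|\psi\|=O(J^{-1/2})$ by (7), so $\|\psi\|_{L^4}=O(J^{-1/4})$. Hölder's inequality gives
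$$\|(F^+-F)x_j\|=\|\psi\xi_j\|=O(J^{-1/4}). \tag{10}$$
The same bound holds for $y_j$.

Define isometries $V,W:\mathbb C^m\to L^2$ by $Ve_k=z^k$ and $We_k=z^{k-m/2}$, $0\le k<m$. Then $A_m[\phi]=V^*L_\phi V=W^*L_\phi W$ for every $\phi$. Using (8), (9) and (10) in turn, we have, up to errors $O(J^{-1/4})$,
$$A_m[f]V^*x_j\simeq V^*L_{F^+}VV^*x_j\simeq V^*(F^+x_j)\simeq V^*(Fx_j)=V^*x_{j+1}\qquad(j<\deg p).$$
In the same way $A_m[f]W^*y_j\simeq W^*y_{j+1}$. By induction,
$$p(A_m[f])V^*k_a\simeq V^*p(T_F)k_a,\qquad p(A_m[f])W^*k_a\simeq W^*p(L_F)k_a. \tag{11}$$

*Step 4: the shifted difference.* Put
$$Y_i=g(A_m[f])-Z^{m/2}g(A_m[f])Z^{-m/2}.$$
For $0\le l<m/2$ we have $Z^{m/2}V^*z^l=W^*z^l$. So (9) and (11) give
$$\big(p(A_m[f])-Z^{m/2}p(A_m[f])Z^{-m/2}\big)W^*k_a\simeq W^*\big(p(L_F)k_a-p(T_F)k_a\big).$$
By (9), dropping $W^*$ on the right changes the norm by $O(1/J)$. Replacing $p$ by $g$ in all four places costs at most $4\eta$. Therefore
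$$\|Y_iW^*k_a\|\ge\|g(L_F)k_a-g(T_F)k_a\|-\gamma/8-O(J^{-1/4}).$$
Apply the same argument to $\bar f$ and to the polynomial with conjugated coefficients, keeping the same $i$. This gives the corresponding inequality for the adjoints. We now fix $J=J(g,K,\delta)$ so large that these two inequalities and (4) yield
$$\|Y_iW_i^*k_a\|+\|Y_i^*W_i^*k_a\|\ge\gamma/2, \tag{12}$$
where $W_i$ is the isometry $W$ for the order $m_i$. Thus every $a\in\Omega$ satisfies (12) for at least one $i\le J$.

*Step 5: counting.* Put $\epsilon=\gamma/16$ and $r=M^{\min}_{m_J}(\epsilon)$. Circulants commute with $Z$, so for each $i\le J$ there is a matrix $R_i$ with $\operatorname{rank}R_i\le2r$ and $\|Y_i-R_i\|\le\gamma/8$. By Lemma 3.1(a), $\|R_i\|$ is bounded in terms of $g$, $K$ and $\delta$.

Consider the following operator on $H^2$:
$$X=\sum_{i=1}^JPW_i(R_i^*R_i+R_iR_i^*)W_i^*.$$
It has rank at most $4Jr$ and bounded norm, so $\|X\|_F^2\le Cr$. By (12), $\langle Xk_a,k_a\rangle\ge\gamma^2/32$ for all $a\in\Omega$. Lemmas 2.2(a) and 3.4 now give $B_n(f,\delta)\le Cr$, with $C=C(g,K,\delta)$. Since $m_J=J^{2J+1}n$, the proof is complete. ∎

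**Remark.** The constants in (b) come from the compactness argument of Lemma 3.3 and are not explicit. The tolerances in (a) and (b) differ, so the theorem describes the growth in $n$ and not the precise dependence on $\epsilon$. The maximum over $m$ in (b) cannot be dropped; see Example 3.

### 4.2. Consequences for $g(c_n[f])^{-1}g(A_n[f])$

Combining the two parts of Theorem 4.1 shows that the growth does not depend on $g$ and that the optimal circulant attains it.

**Corollary 4.2.** *Let $g_1,g_2$ be analytic near $K$, with $g_2$ nonconstant, and let $0<\epsilon\le\frac12$. There are $\epsilon'>0$ and an integer $C$ such that, for all $f\in L^\infty(K)$ and all $n$, the number $M_n(\epsilon)$ formed with $g_1$ is at most $C$ times the number $M^{\min}_{Cn}(\epsilon')$ formed with $g_2$.*

**Corollary 4.3.** *Let $f\in L^\infty(K)$, and let $g$ be nonconstant and analytic near $K$. The following are equivalent:*

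(i) *$f\in\mathrm{VMO}$;*

(ii) *$\sup_nM_n(\epsilon)<\infty$ for every $\epsilon>0$;*

(iii) *$\sup_nM^{\min}_n(\epsilon)<\infty$ for every $\epsilon>0$.*

**Proof.** By monotone convergence, $\sup_nB_n(f,\delta)=B_\infty(f,\delta)$. By Lemma 2.2(d), this is finite for every $\delta>0$ exactly when $f\in\mathrm{VMO}$. Apply Theorem 4.1. ∎

Inequality (5) also gives an explicit form of (1), valid for every $n$.

**Corollary 4.4.** *Let $f\in L^\infty(K)$ and let $g$ be analytic near $K$. Let $d_j(f)$ be the distance in $L^\infty$ from $f$ to the trigonometric polynomials of degree at most $j$. For all $n,k\ge1$,*
$$g(c_n[f])-g(A_n[f])=R_n+E_n,\qquad\operatorname{rank}R_n<2k,\qquad\|E_n\|\le\frac{2C_g}k\sum_{j=0}^{k-1}d_j(f).$$

**Proof.** The Hankel matrices of a trigonometric polynomial of degree $j$ have rank at most $j$. So $s_{2j+1}(H_n[f]\oplus\widetilde H_n[f])\le d_j(f)$. Use (5) with $2k$ in place of $k$. ∎

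Both bounds of Theorem 4.1 carry over to the preconditioned matrices.

**Corollary 4.5.** *Let $f\in L^\infty(K)$ and let $g$ be analytic near $K$.*

(a) *Suppose that $\|g(c_n[f])^{-1}\|\le\beta$ for all $n$; such a $\beta$ exists if $g$ has no zero in $K$. Then $G_n=g(c_n[f])^{-1}g(A_n[f])$ satisfies*
$$\operatorname{rk}_{\beta\epsilon}(G_n-I)\le M_n(\epsilon),\qquad\operatorname{rk}_{2\beta\epsilon+\beta^2\epsilon^2}(G_n^*G_n-I)\le2M_n(\epsilon).$$

(b) *Let $\beta'>0$ be a bound for all the norms $\|g(A_m[f])\|$. For any invertible circulants $Q_m$ and $0<\epsilon\le\frac12$,*
$$\max_{m\le n}\operatorname{rk}_\epsilon\big(Q_m^{-1}g(A_m[f])-I\big)\ge M_n^{\min}(2\beta'\epsilon).$$

**Proof.** For (a), write $G_n=I+R+E$ with $\operatorname{rank}R\le M_n(\epsilon)$ and $\|E\|\le\beta\epsilon$, and expand $G_n^*G_n$.

For (b), put $G=g(A_m[f])$ and suppose that $Q_m^{-1}G=I+R+E$ with $\|E\|\le\epsilon$. Then
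$$G-Q_m=Q_mR(I+E)^{-1}+G\big(I-(I+E)^{-1}\big).$$
The first term has the rank of $R$, and the second has norm at most $2\beta'\epsilon$. ∎

## 5. The exact constant for generating functions with jumps

Let $f\in L^\infty(K)$ be continuous except at finitely many points $\tau$, at which it has one-sided limits $f_\tau^\pm$. Put $\beta_\tau=f_\tau^+-f_\tau^-$. For $0<t<1$ define
$$\mathsf C_\tau(t)=f_\tau^-I_2+\beta_\tau\begin{pmatrix}t&\sqrt{t(1-t)}\\ \sqrt{t(1-t)}&1-t\end{pmatrix},$$
and let $\mathsf A_\tau(t)$ be the diagonal part of $\mathsf C_\tau(t)$. Both matrices have numerical range in $K$.

**Theorem 5.1.** *Let $f$ be as above, let $g$ and $h$ be analytic near $K$, and put $\Phi(X,Y)=h(X)\big(g(X)-g(Y)\big)$. For every $\epsilon>0$,*
$$\lim_{n\to\infty}\frac{\operatorname{rk}_\epsilon\Phi(c_n[f],A_n[f])}{\log n}=\nu(\epsilon):=\frac1{4\pi^2}\sum_\tau\int_0^1\operatorname{rk}_\epsilon\Phi\big(\mathsf C_\tau(t),\mathsf A_\tau(t)\big)\,\frac{dt}{t(1-t)} .$$

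The choice $h=1$ gives the least rank in the decomposition (1) for $g$. If $g$ has no zero in $K$, the choice $h=1/g$ counts the singular values of $g(c_n[f])^{-1}g(A_n[f])-I$ above $\epsilon$.

**Proof.** *Step 1: reductions.* Substitute $t=(1+\tanh\pi\xi)/2$, so that $dt/(t(1-t))=2\pi\,d\xi$. The matrix $X_\tau(\xi)=\Phi(\mathsf C_\tau(t),\mathsf A_\tau(t))$ is real analytic in $\xi$ and tends to zero as $|\xi|\to\infty$. So $\det(\epsilon^2I_2-X_\tau^*X_\tau)$ has finitely many real zeros. Hence $\operatorname{rk}_\epsilon X_\tau(\xi)$ is a compactly supported step function of $\xi$, and $\nu$ is finite and continuous. By this continuity and Lemma 3.1(c), we may assume that $g$ and $h$ are polynomials.

Write $X_n\approx Y_n$ if $\sup_n\operatorname{rk}_\eta(X_n-Y_n)<\infty$ for every $\eta>0$. This holds if $X_n-Y_n$ has bounded rank or bounded Frobenius norm. The relation is preserved under sums and products of bounded sequences.

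Fix $\eta>0$. Choose $0<\delta\le1$ such that the arcs $[\tau-2\delta,\tau+2\delta]$ are disjoint and $|f-f_\tau^\pm|\le\eta$ on their right and left halves, respectively. Put $N=\lfloor\delta n/2\pi\rfloor$.

*Step 2: the Fourier basis.* We use the orthonormal basis $n^{-1/2}(e^{-\mathrm ij\theta})_{j=0}^{n-1}$, indexed by the grid points $\theta\in(2\pi/n)\mathbb Z$ modulo $2\pi$. In this basis $c_n[f]$ is diagonal, and its entries are the Fejér means $\sum_{|l|<n}(1-|l|/n)a_le^{\mathrm il\theta}$. Summing geometric series shows that $D_n[f]=c_n[f]-A_n[f]$ has zero diagonal and off-diagonal entries
$$\frac{v(\theta)-v(\theta')}{n(e^{\mathrm i(\theta-\theta')}-1)},\qquad v(\theta)=\sum_{|l|<n}\operatorname{sgn}(l)\,a_le^{\mathrm il\theta}. \tag{13}$$

Let $\sigma_\tau(\theta)=\sum_{l\ne0}e^{\mathrm il(\theta-\tau)}/(2\pi\mathrm il)$ be the sawtooth function with a unit jump at $\tau$. The function $f-\sum_\tau\beta_\tau\sigma_\tau$ is continuous. So Corollary 4.4, with $g(z)=z$, gives $D_n[f]\approx\sum_\tau\beta_\tau D_n[\sigma_\tau]$.

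Fix $\tau$, let $\theta_0$ be a grid point nearest to $\tau$, and put $\theta_j=\theta_0+2\pi j/n$ for $-n/2<j\le n/2$. For $\sigma_\tau$ and $j\ne0$, summation by parts in the tail of the series gives
$$v(\theta_j)=\frac1{\pi\mathrm i}\sum_{l=1}^{n-1}\frac{\cos l(\theta_j-\tau)}l=\frac{\mathrm i}\pi\log\Big|2\sin\frac{\pi j}n\Big|+O(1/|j|).$$
Delete the row and column with index $0$. The denominator in (13) has modulus at least $4\operatorname{dist}(j-k,n\mathbb Z)$, so the terms $O(1/|j|)$ contribute a matrix of bounded Frobenius norm. The remaining entries are $\frac{2\pi}n\kappa(\frac{2\pi j}n,\frac{2\pi k}n)$, where
$$\kappa(x,y)=\frac{\mathrm i}{2\pi^2}\,\frac{\log|\sin(x/2)|-\log|\sin(y/2)|}{e^{\mathrm i(x-y)}-1}.$$

We compare $\kappa$ with the homogeneous kernel
$$\kappa_0(x,y)=\frac1{2\pi^2}\,\frac{\log|x|-\log|y|}{x-y}.$$
For $x,y\in[-\pi,\pi]\setminus\{0\}$ distinct modulo $2\pi$,
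$$\big|\kappa-\kappa_0\mathbf 1_{\{|x|,|y|\le\delta\}}\big|\le C_\delta\big(1+|\log|x||+|\log|y||\big).$$
Inside the square $|x|,|y|\le\delta$, this holds because $\log|\sin(x/2)|-\log|x|$ is Lipschitz and $\mathrm i/(e^{\mathrm iu}-1)=1/u+O(1)$. Outside the square, either the circular distance from $x$ to $y$ is at least $\delta/2$, or the short arc joining them stays $\delta/2$ away from $0$. The bound is clear in both cases.

This error again gives a matrix of bounded Frobenius norm, and so do the diagonal values $\kappa_0(j,j)=1/(2\pi^2j)$. Therefore
$$D_n[f]\approx\Big(\bigoplus_\tau\beta_\tau\Gamma_N\Big)\oplus0,\qquad\Gamma_N=\big(\kappa_0(j,k)\big)_{1\le|j|,|k|\le N}. \tag{14}$$
The block with index $\tau$ acts on the grid points $\theta_j$, $1\le|j|\le N$, next to $\tau$. Step 4 will show that $\|\Gamma_N\|$ is bounded.

*Step 3: the diagonal.* The Fejér kernel has mass $O(1/|j|)$ outside $|t|<\pi|j|/n$. So, for $1\le\pm j\le N$, the entry of $c_n[f]$ at $\theta_j$ differs from $f_\tau^\pm$ by at most $\eta+O(1/|j|)$.

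Let $\Lambda_n$ be obtained from $c_n[f]$ by replacing all these entries by $f_\tau^\pm$. Then
$$\Phi(c_n[f],A_n[f])\approx\Phi(\Lambda_n,\Lambda_n-D_n[f])+E_n,\qquad\|E_n\|\le C\eta,$$
where $C$ is independent of $\eta$, $\delta$ and $n$. Let $\Lambda_\tau$ denote multiplication by $f_\tau^+$ on positive indices and by $f_\tau^-$ on negative indices. By (14) and $\Phi(X,X)=0$,
$$\Phi(c_n[f],A_n[f])\approx\Big(\bigoplus_\tau\Phi(\Lambda_\tau,\Lambda_\tau-\beta_\tau\Gamma_N)\Big)\oplus0+E_n. \tag{15}$$

*Step 4: reduction to a convolution.* With $u=\log|x/y|$ we have $\kappa_0(x,y)=\operatorname{sgn}(x)|xy|^{-1/2}\psi_\pm(u)$, where $\pm$ is the sign of $xy$ and
$$\psi_+(u)=\frac u{4\pi^2\sinh(u/2)},\qquad\psi_-(u)=\frac u{4\pi^2\cosh(u/2)}.$$
These functions and their derivatives are $O(e^{-|u|/3})$. Hence
$$|\nabla\kappa_0(x,y)|\le\frac{C\,e^{-|u|/3}}{|xy|^{1/2}\min(|x|,|y|)}.$$
The right side is square integrable over $|x|,|y|\ge1$ and varies by a bounded factor on unit squares.

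Identify the basis vector with index $\pm j$ with the indicator function of $\pm[j,j+1)$. Up to a bounded Hilbert–Schmidt error, $\Gamma_N$ then becomes the integral operator with kernel $\kappa_0$ on $L^2(\{1\le|x|\le N+1\})$. Here $\Gamma_N$ is extended by zero, and $\Lambda_\tau$ acts as $f_\tau^\pm$ on $\pm x>0$. This extension only adds a zero summand in (15).

Now substitute $x=\pm e^s$ and put $\ell=\log(N+1)$. The space becomes $L^2([0,\ell];\mathbb C^2)$, the operator $\Lambda_\tau$ becomes the constant matrix $\operatorname{diag}(f_\tau^+,f_\tau^-)$, and the kernel becomes $\Psi(s-s')$ with
$$\Psi=\begin{pmatrix}\psi_+&\psi_-\\-\psi_-&-\psi_+\end{pmatrix}.$$
Replacing $\Psi$ by its $\ell$-periodisation changes the kernel by $O(e^{-(\ell-|s-s'|)/3})$, which is once more a bounded Hilbert–Schmidt error. In the Fourier basis of $[0,\ell]$, the periodic convolution is the direct sum of the matrices $\widehat\Psi(\xi)$, $\xi\in(2\pi/\ell)\mathbb Z$. The standard Fourier transforms of $u/\sinh(u/2)$ and $1/\cosh(u/2)$ give
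$$\widehat\Psi(\xi)=\int_{\mathbb R}\Psi(u)e^{-\mathrm i\xi u}du=\frac12\begin{pmatrix}q^2&-\mathrm ipq\\ \mathrm ipq&-q^2\end{pmatrix},\qquad p=\tanh\pi\xi,\quad q=\operatorname{sech}\pi\xi .$$
In particular $\|\Gamma_N\|$ is bounded.

*Step 5: counting.* Put
$$\chi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}p&\mathrm iq\\-\mathrm iq&-p\end{pmatrix}.$$
Then $\Sigma$ is a Hermitian involution and $\widehat\Psi=\frac12(\chi-\Sigma\chi\Sigma)$. Since $\Lambda_\tau=f_\tau^-I_2+\beta_\tau\chi$, we get
$$\Lambda_\tau-\beta_\tau\widehat\Psi=\tfrac12(\Lambda_\tau+\Sigma\Lambda_\tau\Sigma).$$
This is the diagonal part of $\Lambda_\tau$ in an orthonormal eigenbasis of $\Sigma$. In that basis $\chi$ is a rank one projection with first diagonal entry $(1+p)/2=t$. After a change of phase, the pair $(\Lambda_\tau,\Lambda_\tau-\beta_\tau\widehat\Psi(\xi))$ therefore becomes $(\mathsf C_\tau(t),\mathsf A_\tau(t))$.

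So, up to $\approx$ and unitary equivalence, the summand with index $\tau$ in (15) is $\bigoplus_{\xi\in(2\pi/\ell)\mathbb Z}X_\tau(\xi)$. By Step 1, this direct sum has
$$\frac\ell{2\pi}\int_{\mathbb R}\operatorname{rk}_\epsilon X_\tau(\xi)\,d\xi+O(1)$$
singular values above any given $\epsilon>0$. As $\ell=\log n+O(1)$, all limit points of $\operatorname{rk}_\epsilon\Phi(c_n[f],A_n[f])/\log n$ lie between $\nu(\epsilon+C'\eta)$ and $\nu(\epsilon-C'\eta)$, with $C'$ independent of $\eta$. Let $\eta\to0$. ∎

**Remark.** Suppose that $g$ is nonconstant, that $h$ has no zero in $K$, and that some $\beta_\tau\ne0$. Then $\nu(\epsilon)>0$ for small $\epsilon$. Otherwise $g(\mathsf C_\tau(t))=g(\mathsf A_\tau(t))$ for all $t$. The off-diagonal entries would give $g(f_\tau^+)=g(f_\tau^-)$, and the diagonal entries would then make $g$ constant on the segment from $f_\tau^-$ to $f_\tau^+$.

## 6. Examples

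The following examples are derived from the theorems. No numerical experiments are reported.

**Example 1.** For $g(z)=z$ and $h=1$, both singular values of the $2\times2$ matrix in Theorem 5.1 equal $|\beta_\tau|\sqrt{t(1-t)}$. Hence
$$\nu(\epsilon)=\frac2{\pi^2}\sum_{|\beta_\tau|>2\epsilon}\operatorname{arccosh}\frac{|\beta_\tau|}{2\epsilon}.$$

The first test function of [9] is $f(\theta)=\frac43\theta\cos\theta$ on $(-\pi,\pi)$. It has a jump of size $8\pi/3$ at $\pi$, so the theorem of [9] does not cover it. By Theorem 5.1 and the remark after it, for small $\epsilon$ the number of singular values of $e^{-c_n[f]}e^{A_n[f]}-I$ above $\epsilon$ is asymptotic to a positive multiple of $\log n$.

**Example 2.** Let $E$ be the symmetric Cantor set with ratio $\lambda\in(0,\frac12)$ built on an arc, and put $d=\log2/\log(1/\lambda)$. Let $f=(-1)^k$ on the gaps removed at step $k$, and $f=1$ elsewhere. We claim that $B_n(f,\delta)\asymp n^d$ as $n\to\infty$, for each small $\delta$.

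If $I$ is at distance at least $s|I|$ from $E$, with $s$ large, then $|\nabla f|\le C/(s|I|)$ on $S(I)$, and so $\omega_\infty(f,I)\le C/s$. Thus only $O(2^{jd})$ arcs of length $2^{-j}$ are counted. Summing over $2^j<n$ gives the upper bound.

For the lower bound, each of the $2^k$ arcs left after step $k$ contains two gaps of length comparable to $\lambda^k$ on which $f$ has opposite signs. Fix a small $\alpha>0$. At depth $\alpha\lambda^k$ below their midpoints, the harmonic extension is greater than $\frac12$ and less than $-\frac12$, respectively. So $|\nabla f|\gtrsim\lambda^{-k}$ at some point of that depth between them. Since $|\nabla f|^2$ is subharmonic, the integral of $|\nabla f|^2(1-|z|^2)$ over the disc of radius $\alpha\lambda^k/2$ about this point is $\gtrsim\lambda^k$. The disc meets a bounded number of sets $S_0(I)$, all with $|I|\asymp\lambda^k$. If $\alpha\lambda^k\ge2/n$, one of these arcs has $\omega_n(f,I)\gtrsim1$. Each dyadic arc arises a bounded number of times, and the largest admissible $k$ has $2^k\asymp n^d$. This proves the claim.

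By Theorem 4.1, for every nonconstant $g$ analytic near $[-1,1]$ and every small $\epsilon$,
$$M_n(\epsilon)\asymp M_n^{\min}(\epsilon)\asymp n^d .$$
Every exponent $d\in(0,1)$ occurs.

**Example 3.** Let $q\ge2$, $m>2q$ and $f(z)=z^q+z^{q-m}$ on $\mathbb T$. Then $\|f\|_\infty\le2$ and $A_m[f]=Z^q$, so $g(A_m[f])$ is itself circulant. On the other hand $|\nabla f(z)|\ge q|z|^{q-1}$. Hence there is an absolute $\delta_0>0$ with $\omega_{2q}(f,I)>\delta_0$ whenever $|I|\ge1/q$, and so $B_{2q}(f,\delta_0)\ge q$. Taking $n=2q$ and $m=Cn$ with $C\ge2$ shows that Theorem 4.1(b) fails if the maximum over all orders up to $Cn$ is replaced by the single order $Cn$.
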